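# A Quadratic Limit on Strategy-Space Diversity in Batch Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much parallel search can be obtained by drawing batches from the Pareto front of posterior mean and standard deviation. We consider a stationary Gaussian process on a large grid, initialised by a noisy pilot experiment. However many workers are available, $T$ such batches reach at most $T^2$ distinct points, up to logarithmic factors. The limit is $T^{3/2}$ if every point must maximise some upper confidence bound. Consequently a problem that takes $N$ sequential evaluations requires, respectively, $N/M+N^{1/2}$ or $N/M+N^{2/3}$ iterations with $M$ workers, up to subpolynomial factors. Unrestricted batches need only $N/M+1$. A simple algorithm attains both lower bounds, given sufficiently precise evaluations, when the candidates are independent or the pilot is accurate. Finally, we show that a published regret bound based on the harmonic mean of the batch sizes does not hold as stated.

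## 1 Introduction

Bayesian optimisation searches for the maximum of an expensive function with the help of a Gaussian process (GP) model. Each recommendation weighs the posterior mean $\mu_t$ against the posterior standard deviation $\sigma_t$. GP-UCB (Srinivas et al., 2012), for example, maximises $\mu_t+\sqrt{\beta}\sigma_t$ for a trade-off factor $\beta$.

When experiments can run simultaneously, a batch of recommendations is needed. One family of methods spreads the batch by updating the variance at pending points (Contal et al., 2013; Desautels et al., 2014) or by sampling the posterior (Kandasamy et al., 2018). Another varies the trade-off. This idea is present in DIRECT (Jones et al., 1993), and Hutter et al. (2012) give each worker its own confidence parameter. Grobler et al. (2017) and Gupta et al. (2018) select from the Pareto front of mean and uncertainty, which also contains the maximiser of expected improvement (De Ath et al., 2021). Binois et al. (2021) develop this approach for massively parallel systems.

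Gupta et al. (2018) let the front determine the batch size, and state a regret bound that improves with the resulting sizes. This leaves open how many useful points the front can supply. To our knowledge, neither a limit on that supply nor its cost in iterations has been established.

We answer the question for functions with many local extrema, one of the cases that motivated their method. Our main contributions are:

- A bound of $T^2$ on the number of distinct points that $T$ Pareto batches can reach, and of $T^{3/2}$ for batches of UCB maximisers. These hold for every adaptive selection rule, and cover squared-exponential and Matérn kernels.
- The resulting lower bounds on the time to reach the optimum, for every number of workers, with matching upper bounds under explicit conditions.
- An example in which every Pareto batch is large but the regret bound stated by Gupta et al. (2018) fails.

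## 2 Problem Statement and Background

We seek $x^*=\operatorname{argmax}_{x\in\mathbb X}f(x)$, where $f\sim\mathrm{GP}(0,k)$. The domain $\mathbb X=(\mathbb Z/n\mathbb Z)^d$ is a periodic grid of $K=n^d$ *sites*, with sup-norm distance $|x-y|$. The kernel is stationary, $k(x,x)=1$, and for some constant $a$ its covariance matrix $\mathbf k$ satisfies

$$|k(x,y)|\le ae^{-|x-y|/a},\qquad a^{-1}\mathbf I\preceq\mathbf k\preceq a\mathbf I. \tag{1}$$

Periodised squared-exponential and Matérn kernels of any fixed length scale satisfy (1), since they decay at least exponentially and have positive spectral densities. We let $K\to\infty$, so the number of local extrema grows.

### 2.1 Batch Bayesian Optimisation

The initial data come from a *pilot*, such as a cheap screening experiment, which observes each site once with independent Gaussian noise of known precision $\lambda_x$. The $\lambda_x$ are i.i.d., independent of $f$, with a fixed bounded density on $[\lambda_-,\lambda_+]\subset(0,\infty)$.

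Each subsequent iteration makes at most $M\le K$ *evaluations*, with independent Gaussian noise of fixed variance $\nu^2>0$. Methods may be adaptive and randomised, and may repeat sites. We consider the first $K$ iterations.

Let $\mu_t,\sigma_t,\Sigma_t$ be the posterior mean, standard deviation and covariance after the pilot and $t$ iterations. We call $z_t(x)=(\sigma_t(x),\mu_t(x))$ the *position* of $x$. Note that

$$\sigma_-:=(a+\lambda_+)^{-1/2}\le\sigma_0(x)\le(1+\lambda_-)^{-1/2}=:\sigma_+<1.$$

### 2.2 Measures of Performance

Let $D_T$ be the number of distinct sites evaluated in the first $T$ iterations. Let $T^*$ be the first iteration that evaluates $x^*$, that is, the first whose simple regret is zero. Set $T^*=\infty$ if there is none. We define

$$\sigma_*=\sigma_0(x^*),\qquad N=K^{\sigma_*^2},\qquad L=\sqrt{2\log K}.$$

Theorem 2 will show that $N$ is the optimal sequential cost, up to a factor $K^{o(1)}$.

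We write $A\lesssim B$ if $A\le C(\log K)^CB$, with $C$ independent of $K$, $M$ and the method. An event holds *with high probability* (w.h.p.) if its probability tends to one uniformly in $M$ and the method.

## 3 Front Methods and Strategy Methods

One site *dominates* another if its position is at least as large in both coordinates and larger in one. Let $\mathcal F_t$ be the set of undominated sites.

**Definition 1** *A* front method *chooses every evaluation of iteration $t+1$ from $\mathcal F_t$.*

Algorithm 2 of Gupta et al. (2018), with an exact Pareto solver, is a front method. Its search region is closed under passing to a dominating site, so the Pareto set of that region lies in $\mathcal F_t$.

**Definition 2** *Let $\mathcal U_t$ consist of the sites of $\mathcal F_t$ that maximise $\mu_t+\sqrt\beta\sigma_t$ for some $\beta\ge0$. A* strategy method *chooses every evaluation of iteration $t+1$ from $\mathcal U_t$.*

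The two definitions differ because $\mathcal U_t$ contains only the part of the front lying on the boundary of the convex hull of the positions.

If evaluation simply deleted a site, these methods would peel Pareto layers or convex layers from a planar point cloud. For $N$ independent uniform points in a square there are of order $N^{1/2}$ Pareto layers (Hammersley, 1972; Calder et al., 2014) and $N^{2/3}$ convex layers (Dalal, 2004). These facts suggest our exponents. The outermost convex layers are less well understood: for independent points in a polygon, Guo et al. (2020) bound the expected size of the first $T$ by $O(T^3\log N)$.

Our problem concerns the outermost layers of a dependent cloud. Moreover, each evaluation moves the positions of other sites, so a method might steer them onto the front. The analysis must rule out any substantial gain from doing so.

## 4 Multi-Recommendation via Peeling

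The lower bounds apply to every method of Section 3. For the upper bounds we prune the front using the *index*

$$\iota_t(x)=\frac{L+2-\mu_t(x)}{L\,\sigma_t(x)}. \tag{2}$$

A smaller index means a larger posterior probability of exceeding the target $L+2$.

**Algorithm 1** Peeling with a budget

**input** Pilot data, maximum batch size $M$.

1. **for** $t=0,1,2,\dots$ **do**
2. &emsp;Form $\mathcal F_t$ (front version) or $\mathcal U_t$ (strategy version).
3. &emsp;If it has more than $M$ sites, keep the $M$ of smallest index.
4. &emsp;Evaluate each retained site once and update the GP.
5. **end for**

When $M=K$ nothing is pruned. The front version is then the unpruned form of the variant, considered by Gupta et al. (2018), that computes the front over all of $\mathbb X$.

## 5 Performance Bounds

Throughout, $\alpha=1/2$ for front methods and $\alpha=2/3$ for strategy methods. Our main results are the following.

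**Theorem 1** *Fix $\epsilon>0$. For every front or strategy method, w.h.p.,*

$$D_T\lesssim T^{1/\alpha}\qquad\text{for all $T$ with }T^{1/\alpha}\le K^{1-\epsilon}.$$

**Theorem 2** *Fix $\epsilon>0$. The following hold w.h.p.*

*(a) Every method has $T^*\ge K^{-\epsilon}(N/M+1)$. Evaluating sites in increasing order of $\iota_0$ gives $T^*\le K^{\epsilon}(N/M+1)$.*

*(b) Every front or strategy method has*

$$T^*\ge K^{-\epsilon}\left(N/M+N^{\alpha}\right).$$

*(c) Let $\kappa=1-\max_{x\ne y}|k(x,y)|$. Suppose that $\nu\le\sigma_-/3$, and that either $\mathbf k=\mathbf I$ or $\sigma_+\le\kappa/12$. Then the corresponding version of Algorithm 1 has*

$$T^*\le K^{\epsilon}\left(N/M+N^{\alpha}\right).$$

**Proof:** The full argument is in the **supplementary material**, and has the following structure. Sites far from previous evaluations barely move (Lemma 1). After $D$ distinct evaluations, at most about $D^{1-\alpha}$ of them are available in one iteration (Lemmas 2 and 3). The sites that can reach the front form only small spatial clusters, whatever the method does (Lemma 4). Steering therefore gains only logarithmic factors, and Theorem 1 follows.

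Lemmas 5 and 6 show that about $N$ distinct evaluations are necessary and sufficient, giving (a) and (b). Under the conditions of (c), the sites competing with $x^*$ stay in place until evaluated (Lemma 7). It then remains to count their layers. □

The optimal performance is thus as follows, up to factors $K^{o(1)}$ and under the conditions of (c).

| Batches drawn from | Iterations to reach $x^*$ | Workers beyond which there is no gain |
|---|---|---|
| All UCB strategies | $N/M+N^{2/3}$ | $N^{1/3}$ |
| The Pareto front | $N/M+N^{1/2}$ | $N^{1/2}$ |
| The whole domain | $N/M+1$ | $N$ |

Since (1) gives $\kappa\ge1/a$, part (c) applies to every kernel in our class when the noise levels are suitably small. With Lemma 6, it also shows that neither exponent in Theorem 1 can be lowered.

## 6 Large Batches Without Speed-Up

Theorem 1 counts distinct sites under assumption (1). For general kernels, the size of a batch need not reflect the search it performs.

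For finite domains with $k(x,x)\le1$, Theorem 1 of Gupta et al. (2018) states that, with probability at least $1-\delta$,

$$R_T^n\le\sqrt{C_1T\beta_T\gamma_{A_TT}/H_T}. \tag{3}$$

Here $R_T^n$ sums the smallest regret in each batch, and $A_T,H_T$ are the arithmetic and harmonic means of the batch sizes. Further, $\gamma$ is the maximum information gain, $C_1=8/\log(1+\nu^{-2})$ and $\beta_t=2\log(|\mathbb X|\pi^2t^2/6\delta)$.

**Proposition 1** *There are finite problems with $k(x,x)\le1$ on which Algorithm 2 of Gupta et al. (2018) violates (3) with probability tending to one, for any fixed $\delta$.*

**Proof:** In this proof the domain consists of a point $0$ and $K$ groups $\{(i,j):|j|\le K\}$, $1\le i\le K$. Let $W,\xi_1,\dots,\xi_K$ be independent standard normals. With $s=K^{-4}$ and $v_i=1-i/(10K)$, set

$$f(0)=W,\qquad f(i,j)=sjW+\sqrt{v_i(1-4s^2j^2)}\,\xi_i.$$

Take $\nu=1/2$, $M=K$ and $T=\lfloor\sqrt K\rfloor$. Initialise with $K$ observations at $0$.

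Let $\hat W_t$ and $w_t\le1/K$ be the posterior mean and variance of $W$. W.h.p. $|\hat W_0|\ge2K^{-1/3}$, and by Doob's inequality $|\hat W_t|\ge K^{-1/3}$ for all $t$. In an unevaluated group,

$$\mu_t(i,j)=sj\hat W_t,\qquad\sigma_t^2(i,j)=v_i-s^2j^2(4v_i-w_t).$$

Everywhere else $\sigma_t\le1/2+o(1)$.

Let $i$ be the first unevaluated group. Then $(i,j)$ dominates $(i',j)$ for $i'>i$, so groups are opened in order, at most one per iteration. W.h.p. the best value reached by time $T$ is at most $\sqrt{\log K}+1$, whereas $f(x^*)\ge1.3\sqrt{\log K}$. Hence $R_T^n\ge T$.

Group $i$ has larger standard deviations than all other points. Its $K+1$ points with $j\hat W_t\ge0$ are therefore Pareto-optimal, with distinct positions. They also meet both constraints of the algorithm's search region:

- Their value of $\mu+2\sqrt\beta\sigma$ is at least $1.8\sqrt{2\log|\mathbb X|}$. This exceeds every lower confidence bound, since w.h.p. all posterior means stay below $\sqrt{2\log|\mathbb X|}+1$, by the argument of Lemma 5(a).
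- They are at least as uncertain as the GP-UCB recommendation. If that recommendation is in group $i$, it has $|j|=K$: a step outwards raises $\mu$ by at least $sK^{-1/3}$ and lowers $\sqrt\beta\sigma$ by only $O(\sqrt\beta s^2K)$.

Thus $H_T\ge K-1$. The kernel has rank $K+1$, so $\gamma_{A_TT}=O(K\log K)$. The right side of (3) is then $O(\sqrt T\log K)=o(T)$. □

## 7 Conclusion

We have shown that, in a stationary model with many local extrema, the exploration/exploitation front permits at most a quadratic reduction in the number of iterations. Batches of UCB maximisers can at best reduce $N$ to $N^{2/3}$. Both limits are attained under the conditions of Theorem 2(c). We have not determined whether they are attained for correlated kernels with a very noisy pilot, or what happens on continuous domains.

---

## Supplementary Material

Throughout, $K$ is sufficiently large and distances between positions are in the sup norm.

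### A The Cloud of Positions

By stationarity, $z_0(x)$ has the same law $P$ at every site. The precision $\sigma_0^{-2}(x)$ equals $\lambda_x$ plus a function of the other precisions. Hence $\sigma_0(x)$ has a density $\rho$, bounded uniformly in $K$. Given the precisions, $\mu_0\sim\mathcal N(0,\mathbf k-\Sigma_0)$. Thus $P$ has the bounded density

$$p(\sigma,\mu)=\rho(\sigma)\,\frac{\exp\left(-\mu^2/(2(1-\sigma^2))\right)}{\sqrt{2\pi(1-\sigma^2)}}. \tag{4}$$

In particular, $\max_x|\mu_0(x)|\le L$ w.h.p.

**Lemma 1** *There is an integer $R\lesssim1$ with the following properties.*

*(a) With probability at least $1-K^{-20}$, the field $(z_0,f)$ is everywhere within $K^{-20}$ of a field $(\hat z,\hat f)$ whose values at sites pairwise more than $R$ apart are mutually independent.*

*(b) Call a site* touched *at time $t$ if it is within $R$ of a site evaluated in the first $t$ iterations. W.h.p., $\|z_t(x)-z_0(x)\|\le K^{-20}$ whenever $x$ is untouched at time $t$.*

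**Proof:** We use polynomial approximation, as in Demko et al. (1984). Put $\mathbf D=\operatorname{diag}(1/\lambda_x)$ and $\mathbf G=(\mathbf k+\mathbf D)^{-1}$. For independent standard normal vectors $\xi,\xi'$,

$$f=\mathbf k^{1/2}\xi,\qquad\mu_0=\mathbf k\mathbf G(f+\mathbf D^{1/2}\xi'),\qquad\Sigma_0=\mathbf k-\mathbf k\mathbf G\mathbf k.$$

Let $h=\lceil\log^2K\rceil$. Delete the entries of $\mathbf k$ at distance greater than $h$, and truncate the power series for the square root and inverse at degree $h$. The spectra lie in a fixed compact subinterval of $(0,\infty)$, about whose midpoint both series converge geometrically. Each matrix therefore changes by $e^{-\Omega(h)}$ in operator norm.

The resulting values at $x$ depend only on the i.i.d. triples $(\lambda_y,\xi_y,\xi'_y)$ with $|x-y|=O(h^2)$. This proves (a) with $R=O(h^2)$. It also gives $|\Sigma_0(x,y)|\le e^{-\Omega(h)}$ for $|x-y|>R$.

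For (b), let $\mathbf c$ list the $\Sigma_0$-covariances between $x$ and the at most $K^2$ evaluations. Let $\mathbf r$ list their outcomes minus their $\mu_0$ values. The posterior formulae, which remain valid for adaptive designs, give

$$0\le\sigma_0^2(x)-\sigma_t^2(x)\le\|\mathbf c\|_2^2/\nu^2,\qquad|\mu_t(x)-\mu_0(x)|\le\|\mathbf c\|_2\|\mathbf r\|_2/\nu^2.$$

Here $\|\mathbf c\|_2\le Ke^{-\Omega(h)}$, and $\|\mathbf r\|_2\le K^2$ for all $t$ w.h.p. □

A *perturbation* is any map $z:\mathbb X\to\mathbb R^2$ that is everywhere within $K^{-10}$ of $z_0$.

**Lemma 2** *There is $\ell\lesssim1$ such that w.h.p., for all perturbations $z$ and all parallelograms $Q\subset[-K,K]^2$,*

$$\tfrac12KP(Q)-\ell\le\#\{x:z(x)\in Q\}\le2KP(Q)+\ell.$$

**Proof:** Following Janson (2004), colour the sites with $\chi=(2R+1)^d$ colours so that sites of equal colour are more than $R$ apart. Let $S$ count the sites with $\hat z(x)$ in a fixed set. Hölder's inequality over the colours gives

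$$\mathbb Ee^{\pm S/\chi}\le\exp\left((e^{\pm1}-1)\mathbb ES/\chi\right).$$

Hence $\frac12\mathbb ES-\chi\log^2K\le S\le2\mathbb ES+\chi\log^2K$, except with probability $2e^{-\log^2K}$.

Round the vertices of $Q$ to a grid of spacing $K^{-10}$. Let $Q^-$ and $Q^+$ be the inner and outer parallel sets of their convex hull, at distance $10K^{-10}$. Only $K^{O(1)}$ such sets occur, so w.h.p. the preceding bound holds for all of them. By convexity and Lemma 1,

$$\hat z(x)\in Q^-\ \Rightarrow\ z(x)\in Q\ \Rightarrow\ \hat z(x)\in Q^+.$$

Finally, $\Pr\{\hat z(x)\in Q^\pm\}=P(Q)+O(K^{-9})$ because $p$ is bounded. □

Tile $[\sigma_-/2,(1+\sigma_+)/2]\times[-3L,3L]$ by $O(L^4)$ rectangular *cells* $I\times J$, with $|I|\le L^{-2}$ and $|J|\le L^{-1}$. The Gaussian factor in (4) varies by a bounded ratio on each cell, even after the cell is extended vertically by $3/L$ in both directions.

Call a set of positions *monotone* if it can be listed with $\sigma$ nondecreasing and $\mu$ monotone. The next lemma is an analogue of the classical bounds for monotone chains (Hammersley, 1972) and convex chains (Ambrus and Bárány, 2009).

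**Lemma 3** *Assume the event of Lemma 2. Let $Q$ be an axis-parallel rectangle inside a cell, with $KP(Q)\le m$ and $m\ge1$. Let $A$ be a set of sites whose positions under some perturbation lie in $Q$.*

*(a) If these positions are monotone, then $|A|\lesssim m^{1/2}$.*

*(b) If each $x\in A$ maximises $\mu+b(x)\sigma$ over $A$ for some $b(x)\ge0$, then $|A|\lesssim m^{1/3}$.*

**Proof:** Let $w$ be the height of $Q$. Divide $Q$ into $r$ columns of equal $\rho$-measure and $r$ rows of equal height. Each box has mass $O(m/(Kr^2))$, and a monotone list changes box at most $2r$ times. With $r=\lceil m^{1/2}\rceil$, Lemma 2 proves (a).

For (b), take $r=\lceil m^{1/3}\rceil$ and list $A$ by increasing $b$, breaking ties by increasing $\sigma$. If $x$ precedes $x'$, their positions satisfy

$$b(x)(\sigma'-\sigma)\le\mu-\mu'\le b(x')(\sigma'-\sigma). \tag{5}$$

So $\sigma$ is nondecreasing and $\mu$ is nonincreasing. By (5), the sites with $b\le K^{-3}$ lie in a rectangle of height $K^{-3}$, and those with $b\ge K^3$ in one of width $K^{-3}$. Both classes have $\lesssim1$ members.

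Cut the remaining list whenever it changes box or $b$ crosses a power of $1+1/r$. This leaves $O(r\log K)$ runs. Within a run whose first slope is $b$, (5) gives

$$0\le(\mu+b\sigma)-(\mu'+b\sigma')\le\frac br(\sigma'-\sigma)\le\frac{\mu-\mu'}r\le\frac w{r^2}.$$

The run therefore lies in a parallelogram of vertical thickness $w/r^2$, inside one column of the vertically extended cell. Its mass is $O(m/(Kr^3))=O(1/K)$, so the run has $\lesssim1$ members. □

### B Proof of Theorem 1

Condition on the precisions and the method's internal randomness, and set $\mu_{-1}=0$ and $\Sigma_{-1}=\mathbf k$. Given the past, $\mu_t-\mu_{t-1}$ is centred Gaussian with predictable covariance $\Delta_t=\Sigma_{t-1}-\Sigma_t$. Along every run,

$$\Delta_t\succeq0,\qquad\textstyle\sum_t\Delta_t\preceq a\mathbf I. \tag{6}$$

Fix $\eta\in(0,1/4)$. Choose $q$ with $\int_q^1\rho=K^{-\eta}$, and put $u=\frac L2\sqrt{\eta(1-\sigma_+^2)}$. Define

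$$E_1=\{x:\sigma_0(x)\ge q\},\qquad E_2=\{x:\max_t\mu_t(x)\ge u\}.$$

A *cluster* is a connected component of $E_1\cup E_2$, where sites within distance $R$ are adjacent.

**Lemma 4** *For every method, w.h.p. every cluster has $\lesssim1$ sites.*

**Proof:** Let $j$ be a large constant. A cluster with at least $2j(2R+1)^d$ sites contains a connected subset of exactly that size. From this subset we can pick $2j$ sites pairwise more than $R$ apart, of which $j$ lie in the same $E_i$. There are $\lesssim K$ possible sets $A$ of $j$ such sites, since their diameter is $\lesssim1$. It suffices to bound the probability for each by $K^{-2}$.

The probability that $A\subset E_1$ and the event of Lemma 1(a) holds is at most $(2K^{-\eta})^j$.

For $E_2$, let $A_t$ contain the sites of $A$ whose mean was below $u$ at all times before $t$. If $A\subset E_2$, then

$$S:=\textstyle\sum_{t\ge0}\mathbf 1_{A_t}^{\mathrm T}(\mu_t-\mu_{t-1})\ge ju.$$

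We bound the predictable variance of $S$ pathwise, using the Rademacher–Menshov dyadic decomposition. The sets $A_t$ are nested, so they are initial segments of one ordering of $A$. Each is a disjoint union of at most $h=1+\lfloor\log_2j\rfloor$ dyadic blocks of that ordering. The sizes of all the blocks $B$ sum to at most $hj$. By Cauchy–Schwarz and (6),

$$\sum_t\mathbf 1_{A_t}^{\mathrm T}\Delta_t\mathbf 1_{A_t}\le h\sum_B\sum_t\mathbf 1_B^{\mathrm T}\Delta_t\mathbf 1_B\le ah^2j.$$

The exponential martingale bound gives $\Pr\{A\subset E_2\}\le\exp(-ju^2/(2ah^2))$. Since $u^2$ is a constant multiple of $\log K$ and $j/h^2\to\infty$, a large constant $j$ suffices in both cases. □

**Proof of Theorem 1:** Call a site a *seed* of iteration $t+1$ if it is evaluated then and was untouched at time $t$. At time $t$, use the perturbation equal to $z_t$ on untouched sites and to $z_0$ elsewhere. Suppose that $D_t\le K^{1-3\eta}$ for all $t<T$.

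*Evaluations stay near seeds.* By (4), the rectangle $[q,1]\times[u,2L]$ has mass at least $K^{-2\eta}$. Only $\lesssim K^{1-3\eta}$ sites are touched, so by Lemma 2 it contains the current position of an untouched site. That site dominates everything outside $E_1\cup E_2$, since $\sigma_t\le\sigma_0$. Thus $\mathcal F_t\subset E_1\cup E_2$.

Every evaluated site is a seed or is within $R$ of a site evaluated earlier. By induction, it shares a cluster with a seed evaluated no later than itself. Lemma 4 now shows that $D_T$ is $\lesssim$ the number of seeds.

*Each iteration has few seeds.* For each cell $I\times J$, take the largest rectangle $[s,\max I]\times J$, $s\in I$, of mass at most $m/K$. Let $W_m$ be the union of these rectangles.

Suppose a seed $x$ has $z_t(x)\in I\times J$, and put $Q=[\sigma_t(x),\max I]\times J$. Every point of $Q'=Q+(0,2/L)$ dominates $z_t(x)$, so $Q'$ contains no untouched site. Lemma 2 gives $KP(Q')\lesssim D_t+1$. Also $P(Q)=O(P(Q'))$. Hence, for some $m\lesssim D_t+1$,

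$$z_t(x)\in W_m\quad\text{for every seed $x$ of iteration }t+1. \tag{7}$$

Positions on the front are monotone, and those in $\mathcal U_t$ satisfy the hypothesis of Lemma 3(b). Applying Lemma 3 in every cell bounds the number of these seeds by $\lesssim(D_t+1)^{1-\alpha}$.

Combining the two steps gives $D_T\lesssim T(D_T+1)^{1-\alpha}$, and so $D_T\lesssim T^{1/\alpha}$. If $T^{1/\alpha}\le K^{1-4\eta}$, this implies $D_T\le K^{1-3\eta}$. The supposition therefore holds by induction throughout that range. Take $\eta\le\epsilon/4$. □

### C Proof of Theorem 2(a) and (b)

An evaluation is a *repeat* if its site was evaluated in an earlier iteration. The index of an evaluation is that of its site at the start of the iteration.

**Lemma 5** *(a) W.h.p. $\mu_t(x)\le L+1$ for all $x,t$, and the following hold for all $c\in[0,1]$. Only $\lesssim K^{c^2}$ sites ever have index at most $c$. Algorithm 1 makes $\lesssim K^{c^2}$ evaluations at index at most $c$, of which $\lesssim K^{2c\nu}$ are repeats.*

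*(b) In probability, $f(x^*)/L\to1$ and $\iota_0(x^*)-\sigma_*\to0$.*

**Proof:** (a) The posterior expectation of $e^{Lf(x)-L^2}$ is

$$Y_t(x)=\exp\left(L\mu_t(x)+L^2\sigma_t^2(x)/2-L^2\right),$$

a positive martingale of mean $1/K$. By Ville's inequality, the expected number of sites with $\max_tY_t\ge y$ is at most $1/y$. Taking $y=L$ gives $\mu_t\le L+1$ w.h.p. By Markov's inequality, w.h.p. at most $L(i+1)^22^i$ sites reach $2^{-i}$, simultaneously for all integers $i\ge0$.

If $\iota_t(x)\le c$, then $Y_t(x)\ge K^{\sigma_t^2(x)-2c\sigma_t(x)}$. This is at least $K^{-c^2}$, and at least $K^{-2c\nu}$ when $\sigma_t(x)\le\nu$, as holds at a repeat. This bounds the numbers of sites involved.

After $j$ evaluations a site has $\sigma_t\le\nu/\sqrt j$, so its index is at least $\sqrt j/(L\nu)$. Algorithm 1 therefore evaluates it at most $1+L^2\nu^2$ times at index at most $1$.

(b) A union bound gives $f(x^*)\le L$ w.h.p. Conversely, choose at least $K/(2R+1)^d$ sites pairwise more than $R$ apart. Their values of $\hat f$ are independent, and each exceeds $(1-\eta)L+1$ with probability $K^{-(1-\eta)^2-o(1)}$. So $f(x^*)\ge(1-\eta)L$ w.h.p., for every fixed $\eta\in(0,1)$.

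Given the precisions, the residual $\mu_0(x)-(1-\sigma_0^2(x))f(x)$ is centred Gaussian, has variance at most $1$, and is independent of $f(x)$. The expected number of sites with $f(x)\ge(1-\eta^2/4)L$ and absolute residual at least $\eta L$ is at most $2K^{-\eta^2/2}$. Thus $\mu_0(x^*)/L-(1-\sigma_*^2)\to0$ in probability. Substitute in (2). □

**Lemma 6** *For every method and fixed $\epsilon>0$, w.h.p. either $T^*=\infty$ or $D_{T^*}\ge NK^{-\epsilon}$.*

**Proof:** List the sites $x_1,x_2,\dots$ in the order in which they become touched, breaking ties by a fixed rule. Let $s_j$ and $c_j$ be the standard deviation and index of $x_j$ at the start of the iteration that touches it. All three are determined before that iteration's outcomes are seen. For small $\eta>0$, let $B_j$ be the event that $x_j$ exists and

$$s_j\ge\sigma_-/2,\qquad c_j\ge s_j-\eta,\qquad j\le K^{s_j^2-\epsilon/2},\qquad f(x_j)\ge L+2-\eta L.$$

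Given a history satisfying the first three conditions, the last requires a standard normal to exceed $L(c_j-\eta/s_j)\ge L(s_j-O(\eta))$. This has probability at most

$$K^{-s_j^2+O(\eta)}\le K^{-\epsilon/2+O(\eta)}/j.$$

Summing over $j\le K$ with $\eta$ small, w.h.p. no $B_j$ occurs.

If $x^*=x_j$, then by Lemmas 1(b) and 5(b) it satisfies all the conditions other than the third, w.h.p. Hence $j>K^{s_j^2-\epsilon/2}$, where $|s_j-\sigma_*|\le K^{-20}$. Since $j\le(2R+1)^dD_{T^*}$, the claim follows. □

**Proof of Theorem 2(a), (b):** Lemma 6 and $D_T\le MT$ give the lower bound in (a). For the upper bound, Lemma 5 shows that for small fixed $\eta$ only $\lesssim K^{(\sigma_*+\eta)^2}$ sites precede $x^*$ in the order of $\iota_0$.

For (b), if $T^*\le N^\alpha$, then $(T^*)^{1/\alpha}\le K^{\sigma_+^2}$ and Theorem 1 applies. With Lemma 6 it gives $NK^{-\epsilon}\lesssim(T^*)^{1/\alpha}$. Combine this with (a) and rescale $\epsilon$. □

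### D Proof of Theorem 2(c)

Fix $\theta$ with $\sigma_+^2<\theta<\min(1,2\sigma_+^2)$, and let $T_1=\lfloor K^\theta\rfloor$. In this section all times are at most $T_1$.

**Lemma 7** *Under the hypotheses of (c), w.h.p. every site that ever has index at most $1$ stays within $K^{-20}$ of its initial position until it is first evaluated.*

**Proof:** If $\mathbf k=\mathbf I$, unevaluated sites do not move. Suppose instead that $\sigma_+\le\kappa/12$.

The martingale $\mu_t(x)-\mu_0(x)$ has conditionally Gaussian increments of total variance at most $\sigma_+^2$. W.h.p. it therefore stays below $2\sigma_+L$ at every site. A site that reaches index at most $1$ must then be *high*, meaning that $\mu_0(x)\ge(1-\kappa/4)L$.

Apply Section B with $\eta=1/8$, noting that $T_1^2\le K^{4\sigma_+^2}$. Every touched site is within some deterministic distance $R'\lesssim1$ of an already evaluated seed $y$. By (7), $z_0(y)$ lies in the $K^{-20}$-neighbourhood $W$ of $W_m$, with $m=K^{5\sigma_+^2}$. This deterministic set has $KP(W)\lesssim m$.

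For $x\ne y$, condition on the precisions and $\mu_0(y)$. Then $\mu_0(x)$ is Gaussian with variance at most $1$. Its regression coefficient on $\mu_0(y)$ has absolute value at most

$$\frac{1-\kappa+\sigma_+^2}{1-\sigma_+^2}\le1-\frac\kappa2.$$

If $|\mu_0(y)|\le L$, the conditional probability that $x$ is high is thus at most $K^{-\kappa^2/16}$.

Consider pairs $x\ne y$ within distance $R'$, with $x$ high, $z_0(y)\in W$ and $|\mu_0(y)|\le L$. Their expected number is $\lesssim K^{5\sigma_+^2-\kappa^2/16}$, which tends to zero. So w.h.p. any touched high site is itself an already evaluated seed. Lemma 1(b) completes the proof. □

**Proof of Theorem 2(c):** Choose $\eta>0$ with $(\sigma_++2\eta)^2<\theta$, and put $c=\sigma_*+2\eta$. W.h.p. $\iota_0(x^*)\le\sigma_*+\eta/2$.

A position of index at most $c$ has $\mu\ge L(1-c\sigma)$. Since $(1-c\sigma)^2-(1-c^2)(1-\sigma^2)=(c-\sigma)^2$, equation (4) gives

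$$Kp(\sigma,\mu)=O(K^{c^2})\quad\text{wherever the index is at most }c. \tag{8}$$

We count the iterations up to $\min(T^*-1,T_1)$, separating work from depth as in list scheduling (Graham, 1966). Call an iteration *full* if it evaluates $M$ sites of index at most $c$. By Lemma 5 there are $\lesssim K^{c^2}/M$ full iterations. Every other iteration evaluates all sites of $\mathcal F_t$, respectively $\mathcal U_t$, whose index is at most $c$.

*Front version.* Let $t_1<\dots<t_j$ be the iterations that are not full. Starting from $x_{j+1}=x^*$, we construct $x_j,\dots,x_1$.

Suppose $x_{i+1}$ is still unevaluated after iteration $t_i$, and $\iota_0(x_{i+1})\le\sigma_*+\eta$. By Lemma 7 its index at the start of that iteration was at most $c$. It was therefore not on the front, and some front site $x_i$ dominated it. The index of $x_i$ was no larger, so $x_i$ was evaluated in iteration $t_i$. Its standard deviation exceeded $\nu$, so this was its first evaluation. Lemma 7 gives, coordinatewise,

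$$z_0(x_i)\ge z_0(x_{i+1})-2K^{-20}(1,1).$$

The initial index rises by $O(K^{-20})$ in each of at most $K$ steps, so the construction continues down to $i=1$.

The sites $x_i$ are distinct. Shift each $z_0(x_i)$ by $2(j+1-i)K^{-20}(1,1)$. This is a perturbation, and it places the sites on a monotone chain in the quadrant above $z_0(x^*)$. By (8), each cell meets this quadrant in a rectangle with $KP=O(K^{c^2})$. Lemma 3(a) gives $j\lesssim K^{c^2/2}$.

*Strategy version.* We remove thin caps, in the manner of Dalal (2004). Call an iteration *good* if it is not full and makes no repeat at index at most $c$. Since $\nu\le c/3$, Lemma 5 bounds the number of iterations with such a repeat by $\lesssim K^{2c^2/3}$. It remains to count good iterations.

Define the *height* of a position by

$$G(\sigma,\mu)=\mu-L-2+L\left((\sigma_*+\eta)\sigma+\eta\sigma^2\right).$$

A position with $G\ge0$ and $0<\sigma\le1$ has index at most $c$. Also $G(z_0(x^*))\ge L\sigma_*\eta/2\ge2$. Let $h$ be the largest initial height among currently unevaluated sites. It starts at $O(L)$, never increases, and is at least $2$ before $T^*$.

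Put $w=K^{-2c^2/3}$. We show that $h$ falls by at least $w$ within $\lesssim1$ good iterations. Fix its current value, and take an unevaluated site $x$ with $G(z_0(x))>h-w$. Write $(\sigma,\mu)=z_0(x)$ and $b=L(\sigma_*+\eta+2\eta\sigma)>0$. For any position $z'=(\sigma',\mu')$,

$$G(z')-G(z_0(x))=\psi(z')+\eta L(\sigma'-\sigma)^2,\qquad\psi(z'):=\mu'-\mu+b(\sigma'-\sigma). \tag{9}$$

Consider a later good iteration at whose start $x$ is still unevaluated. Let $y$ be a UCB maximiser for $\beta=b^2$. It is undominated because $b>0$. Comparing it with $x$ and using Lemma 7, its current position has $\psi\ge-w/2$. By (9) its height is nonnegative, so its index is at most $c$. The iteration therefore evaluates $y$, and does so for the first time.

Lemma 7 now gives $\psi(z_0(y))\ge-w$. Since $y$ was unevaluated, $G(z_0(y))\le h$. By (9), $z_0(y)$ lies in the parallelogram

$$|\psi(z')|\le w,\qquad\eta L(\sigma'-\sigma)^2\le2w.$$

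This parallelogram has area $O(w^{3/2})=O(K^{-c^2})$, and its points have nonnegative height. By (8) and Lemma 2 it contains $\lesssim1$ initial positions. Each good iteration uses a new one, so $x$ is evaluated within $\lesssim1$ good iterations. The bound holds simultaneously for all such $x$, which proves the claim. There are consequently $\lesssim L/w\lesssim K^{2c^2/3}$ good iterations.

In both versions,

$$\min(T^*-1,T_1)\lesssim K^{c^2}/M+K^{\alpha c^2}.$$

Since $c^2\le(\sigma_++2\eta)^2<\theta$, the minimum is $T^*-1$. Finally $K^{c^2}=NK^{O(\eta)}$, and taking $\eta$ sufficiently small completes the proof. □
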